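# A Direct Proof of the Dykstra–Laud Posterior Theorem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dykstra and Laud showed that, under an extended gamma prior on a nondecreasing hazard rate, the posterior given exact lifetimes is a mixture of extended gamma processes. A short proof of this theorem is given for all sample sizes at once. It consists of a change of variable in the gamma integral and one approximation by step functions. No Laplace functional, Palm formula or induction on the observations is used. The shape function may have jumps, and the scale function need only be positive, right-continuous and locally bounded. The argument also covers right censoring and, for a finite shape measure and a bounded scale function, decreasing hazard rates.

## 1. INTRODUCTION

Weighted gamma processes are a standard source of priors for hazard rates. Their use goes back to Dykstra and Laud (1979, 1981), whose main result, Theorem 3.3 of the 1979 report, identifies the posterior given exact observations. For one observation, they discretize the process, differentiate a joint survival probability, and prove that the derivatives and their integrals converge. For larger samples they outline an induction in which the prior is already a mixture and an unsymmetric Fubini theorem is needed.

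The simplest proof known to us is that of Lo and Weng (1989), which builds on Lo (1982) and allows general kernels. We follow the accounts of this method in James (2002, 2005a, 2005b). It rests on two changes of measure. An exponential tilting formula, identified through the uniqueness of Laplace functionals, absorbs the survival factor of the likelihood. A Palm, or Fubini-type, formula is then iterated to absorb the hazard factors. James (2005b, Propositions 2.1–2.3) proves and combines the two formulas for Poisson processes, and thereby treats general completely random measures. Ho (2006) specializes those results to monotone hazard rates.

For the theorem of Dykstra and Laud, this apparatus can be dropped. The Laplace functional, with which it begins, is itself usually obtained by computing for step functions and passing to the limit. We show that this preliminary computation gives the whole posterior if the hazard factors and a test function are carried along. The reason is that the likelihood is linear in each hazard factor, so each factor may be replaced by a single increment of the process. The mixture then has only one component, and the assertion becomes the conjugacy of the ordinary gamma distribution.

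The contribution is the proof. The identity we establish, Lemma 5.1, is the composite of the two formulas of Lo and Weng, but neither is used in deriving it. Step approximation is already present in the work of Dykstra and Laud. Raising a shape parameter by multiplying a density by a coordinate is the device of Ferguson (1973) for the Dirichlet process; Wang and Yin (2026, Lemma 3) give a recent one-observation version. The mixing measure is built from the urn scheme of Blackwell and MacQueen (1973).

## 2. THE EXTENDED GAMMA PRIOR

Write $G(a,b)$ for the gamma distribution with shape $a\ge 0$ and scale $b>0$, where $G(0,b)$ is the unit mass at $0$. Except in the decreasing case of Section 4, the assumptions are as follows.

* The function $\alpha$ on $[0,\infty)$ is finite, nondecreasing, left-continuous and not identically zero, with $\alpha(0)=0$.
* The function $\beta$ on $[0,\infty)$ is positive, right-continuous and bounded on bounded intervals.

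Dykstra and Laud also require $\beta$ to have left limits and to be bounded away from $0$ and $\infty$. These conditions will not be needed.

A gamma process $Z$ with shape $\alpha$ has nondecreasing left-continuous paths, $Z(0)=0$, and independent increments $Z(t)-Z(s)\sim G(\alpha(t)-\alpha(s),1)$. We identify $\alpha$ and $Z$ with the measures that give $[0,t)$ the masses $\alpha(t)$ and $Z(t)$. The extended gamma distribution $\Gamma(\alpha,\beta)$ is the law of

$$
r(t)=\int_{[0,t)}\beta\,dZ,\qquad t\ge0, \tag{2.1}
$$

on the $\sigma$-algebra $\mathcal B$ generated by the coordinates. The probability it assigns to $B\in\mathcal B$ is written $F(B;\Gamma(\alpha,\beta))$.

For $z=(z_1,\dots,z_m)$, put

$$
\alpha_z=\alpha+\sum_{i=1}^m\delta_{z_i},\qquad Z_z=Z+\sum_{i=1}^m\xi_i\delta_{z_i}, \tag{2.2}
$$

where the $\xi_i$ are $G(1,1)$ variables independent of each other and of $Z$. Shapes add when independent unit-scale gamma variables are summed, so $Z_z$ is a gamma process with shape $\alpha_z$. This construction also shows that $F(B;\Gamma(\alpha_z,\beta))$ is measurable in $z$. As a function, $\alpha_z$ is $\alpha+\sum_i I_{(z_i,\infty)}$.

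## 3. POSTERIOR HAZARD RATES

Given $r$, let $X_1,X_2,\dots$ be independent lifetimes with

$$
P(X_i\ge x\mid r)=\exp\Big[-\int_0^x r(t)\,dt\Big]. \tag{3.1}
$$

For a sample $x=(x_1,\dots,x_m)$, define

$$
K(s)=\sum_{i=1}^m(x_i-s)^+,\qquad \hat\beta=\frac{\beta}{1+\beta K},\qquad D=\prod_{i=1}^m[0,x_i). \tag{3.2}
$$

Let $M$ be the measure

$$
M(dz)=\prod_{i=1}^m\Big(\alpha+\sum_{j>i}\delta_{z_j}\Big)(dz_i), \tag{3.3}
$$

in which $z_1$ is integrated first and $z_m$ last. The following is Theorem 3.3 of Dykstra and Laud (1979). All proofs are in Section 5.

**THEOREM 3.1.** *Let the prior be $\Gamma(\alpha,\beta)$, with $\alpha$ and $\beta$ as in Section 2. A version of the posterior given $X_1=x_1,\dots,X_m=x_m$ is*

$$
P(r\in B\mid X_1=x_1,\dots,X_m=x_m)=
\frac{\displaystyle\int_D F(B;\Gamma(\alpha_z,\hat\beta))\prod_{i=1}^m\hat\beta(z_i)\,M(dz)}
{\displaystyle\int_D \prod_{i=1}^m\hat\beta(z_i)\,M(dz)},\qquad B\in\mathcal B. \tag{3.4}
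$$

*The denominator is finite and positive whenever $\alpha(x_i)>0$ for all $i\le m$, and the sample satisfies this condition with probability one.*

Censored observations enter only through $K$.

**COROLLARY 3.1.** *Suppose that, in the setting of Theorem 3.1, one also observes $X_{m+1}\ge x_{m+1},\dots,X_n\ge x_n$. Then (3.4) gives the posterior once the sum defining $K$ is extended to all $i\le n$. For $m=0$ the posterior is $\Gamma(\alpha,\hat\beta)$.*

## 4. DECREASING HAZARD RATES

In this section $\alpha$ is a finite nonzero measure on $[0,\infty]$, and $\beta$ is positive and bounded on $[0,\infty]$ and right-continuous on $[0,\infty)$. The gamma process receives an independent $G(\alpha\{\infty\},1)$ mass at $\infty$. Let $D\Gamma(\alpha,\beta)$ be the law of

$$
r(t)=\int_{[t,\infty]}\beta\,dZ .
$$

Lifetimes are again defined by (3.1). They may now be infinite, and we condition on finite values. Dykstra and Laud (1979) state the next result without proof as their Theorem 4.3.

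**THEOREM 4.1.** *Under the prior $D\Gamma(\alpha,\beta)$ just described, a version of the posterior given finite observations $x_1,\dots,x_m$ is (3.4), with $D\Gamma$ in place of $\Gamma$ and with*

$$
K(s)=\sum_{i=1}^m\min(x_i,s),\qquad \hat\beta=\frac{\beta}{1+\beta K},\qquad D=\prod_{i=1}^m[x_i,\infty].
$$

*The denominator is finite and positive whenever $\alpha[x_i,\infty]>0$ for all $i$, which holds for almost every finite sample.*

## 5. PROOFS OF THEOREMS

We use the following notation.

(i) $\langle\varphi,Z\rangle=\int\varphi\,dZ$, taken coordinatewise when $\varphi$ is vector-valued.

(ii) $(a)_n=a(a+1)\cdots(a+n-1)$, with $(a)_0=1$.

If $U\sim G(a,1)$, $V\sim G(a+n,1)$, $c\ge0$, and $\psi$ is bounded and measurable, then

$$
E\big[\psi(U)\,U^ne^{-cU}\big]=\frac{(a)_n}{(1+c)^{a+n}}\;E\,\psi\Big(\frac V{1+c}\Big). \tag{5.1}
$$

For $a>0$ this is the substitution $v=(1+c)u$ in the gamma integral. For $a=0$, both sides equal $\psi(0)$ if $n=0$ and vanish otherwise. The lemma is the same identity for the process.

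**LEMMA 5.1.** *Let $f_1,\dots,f_k$, $g_1,\dots,g_m$ and $h$ be bounded, nonnegative, right-continuous functions vanishing outside $[0,T)$, where $T$ is a positive integer. Put $f=(f_1,\dots,f_k)$ and $w=1/(1+h)$. For every bounded continuous $\Phi$ on $\mathbb R^k$,*

$$
E\Big[\Phi(\langle f,Z\rangle)\,e^{-\langle h,Z\rangle}\prod_{i=1}^m\langle g_i,Z\rangle\Big]
=e^{\int\ln w\,d\alpha}\int E\,\Phi(\langle wf,Z_z\rangle)\prod_{i=1}^m w(z_i)g_i(z_i)\,M(dz). \tag{5.2}
$$

*For $m=0$, the integration over $z$ is omitted and $Z_z=Z$.*

PROOF: Suppose first that all the functions are constant on each cell $A_l=[s_l,s_{l+1})$ of a finite partition of $[0,T)$. Both sides are linear in each $g_i$, so we may take each $g_i$ to be the indicator of a cell. Let $n_l$ be the number of $i$ with $g_i=I_{A_l}$, and let $a_l=\alpha(A_l)$. Take independent variables $V_l\sim G(a_l+n_l,1)$ and put

$$
\gamma=E\,\Phi\Big(\sum_l w(s_l)f(s_l)V_l\Big).
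$$

Applying (5.1) to each of the independent increments $Z(A_l)$ shows that the left side of (5.2) equals

$$
\gamma\prod_l (a_l)_{n_l}\,w(s_l)^{a_l+n_l}. \tag{5.3}
$$

On the right side, the exponential is $\prod_l w(s_l)^{a_l}$, and the integrand vanishes outside the box $Q=\{z: g_i(z_i)=1\text{ for all }i\}$. For every $z\in Q$ we have $\alpha_z(A_l)=a_l+n_l$, so on $Q$ the integrand is the constant $\gamma\prod_l w(s_l)^{n_l}$. Finally, $M(Q)=\prod_l(a_l)_{n_l}$. Indeed, in (3.3) the $n_l$ coordinates confined to $A_l$, listed by decreasing index, contribute the factors $a_l,a_l+1,\dots,a_l+n_l-1$. Thus the right side also equals (5.3).

In general, replace each function $\varphi$ among the $f_j$, $g_i$, $h$ by the step function

$$
\varphi_N(s)=\varphi\big((\lfloor Ns\rfloor+1)/N\big). \tag{5.4}
$$

These functions vanish outside $[0,T)$, are uniformly bounded, and converge pointwise to $\varphi$ by right-continuity. The measures $\alpha$, $Z$ and $Z_z$ are finite on $[0,T)$, so all the integrals against them in (5.2) converge, for each path and each $z$. The integrand on the left is bounded by a constant times the integrable variable $Z(T)^m$. The integrand on the right is uniformly bounded and vanishes outside $[0,T)^m$, which has finite $M$-measure $(\alpha(T))_m$. Dominated convergence gives (5.2). ∎

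PROOF OF THEOREM 3.1: By Tonelli's theorem,

$$
\sum_{i=1}^m\int_0^{x_i}r(t)\,dt=\langle\beta K,Z\rangle .
$$

Hence, by (3.1), the conditional density of $X=(X_1,\dots,X_m)$ given $r$ is

$$
L_x=e^{-\langle\beta K,Z\rangle}\prod_{i=1}^m\langle\beta I_{[0,x_i)},Z\rangle .
$$

For $B\in\mathcal B$ and Borel sets $C\subset[0,\infty)^m$ we therefore have

$$
P(r\in B,\ X\in C)=\int_C E[I_B(r)L_x]\,dx. \tag{5.5}
$$

Thus $X$ has density $EL_x$, and $E[I_B(r)L_x]/EL_x$ is a version of the posterior.

Fix $x$ and times $t_1,\dots,t_k$. Apply Lemma 5.1, with $T$ exceeding all these numbers, to

$$
f_j=\beta I_{[0,t_j)},\qquad g_i=\beta I_{[0,x_i)},\qquad h=\beta K .
$$

Here $\langle f,Z\rangle=(r(t_1),\dots,r(t_k))$. Since $w\beta=\hat\beta$, the vector $\langle wf,Z_z\rangle$ consists of the values at $t_1,\dots,t_k$ of a $\Gamma(\alpha_z,\hat\beta)$ process. So (5.2) says that the two sides of

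$$
E[I_B(r)L_x]=e^{-\int\ln(1+\beta K)\,d\alpha}\int_D F(B;\Gamma(\alpha_z,\hat\beta))\prod_{i=1}^m\hat\beta(z_i)\,M(dz), \tag{5.6}
$$

regarded as finite measures in $B$, have the same finite-dimensional marginals. They therefore agree on $\mathcal B$. Dividing (5.6) by its value for the whole space gives (3.4).

It remains to check the denominator. It is finite because $\hat\beta\le\beta$ is locally bounded and $M(D)<\infty$. It is positive when every $\alpha(x_i)>0$, because $\hat\beta>0$ and $M(D)\ge\prod_i\alpha(x_i)$. If some $\alpha(x_i)=0$, then $r(x_i)=0$ almost surely, so $EL_x=0$. Such samples therefore form a set of probability zero. ∎

PROOF OF COROLLARY 3.1: Given $r$, the censoring event is independent of $X_1,\dots,X_m$ and has the positive probability

$$
\exp\Big[-\int\beta(s)\sum_{i=m+1}^n(x_i-s)^+\,dZ(s)\Big].
$$

Including this event on the left of (5.5) multiplies $L_x$ by that factor, which extends the sum in $K$ to all $i\le n$. The rest of the proof is unchanged. ∎

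PROOF OF THEOREM 4.1: The measures $\alpha$, $Z$ and $Z_z$ are now finite on $[0,\infty]$. Lemma 5.1 holds for bounded nonnegative functions on $[0,\infty]$ that are right-continuous on $[0,\infty)$. To see this, use (5.4) for $s<N$ and put $\varphi_N=\varphi(\infty)$ on the last cell $[N,\infty]$. The masses of $Z$ on the cells are still independent gamma variables with shapes $\alpha(A_l)$, so the step-function computation is the same. Again $\varphi_N\to\varphi$ boundedly and pointwise, and the bounds for dominated convergence hold with $[0,\infty]$ in place of $[0,T)$.

Tonelli's theorem gives $\int_0^{x}r(t)\,dt=\int\min(x,s)\beta(s)\,dZ(s)$. The proof of Theorem 3.1 now applies with

$$
f_j=\beta I_{[t_j,\infty]},\qquad g_i=\beta I_{[x_i,\infty]},\qquad h=\beta K,
$$

and with $\alpha[x_i,\infty]$ in place of $\alpha(x_i)$ in the check of the denominator. ∎

## REFERENCES

[1] Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1, 353–355.

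[2] Dykstra, R. L. and Laud, P. (1979). A Bayesian nonparametric approach to reliability. Technical Report No. 84, Department of Statistics, University of Missouri-Columbia.

[3] Dykstra, R. L. and Laud, P. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.*, 9, 356–367.

[4] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, 1, 209–230.

[5] Ho, M.-W. (2006). A Bayes method for a monotone hazard rate via S-paths. *Ann. Statist.*, 34, 820–836.

[6] James, L. F. (2002). Poisson process partition calculus with applications to exchangeable models and Bayesian nonparametrics. arXiv:math/0205093.

[7] James, L. F. (2005a). Functionals of Dirichlet processes, the Cifarelli–Regazzini identity and Beta-Gamma processes. *Ann. Statist.*, 33, 647–660.

[8] James, L. F. (2005b). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.*, 33, 1771–1799.

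[9] Lo, A. Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete*, 59, 55–66.

[10] Lo, A. Y. and Weng, C.-S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.*, 41, 227–245.

[11] Wang, M. and Yin, S. (2026). Powers of generalized gamma convolutions. arXiv:2609.26558.
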